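# The optimal constants and range in Talagrand's missing factor

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – Let $S$ be a sum of independent centered random variables bounded by $1$ in absolute value, and let $\sigma^2$ be its variance. We prove that for $0<t\le\sigma^2/4$ the ratio of $P(S\ge t)$ to its Chernoff bound is at most
$$\frac{\sigma}{t\sqrt{2\pi}}\sqrt{\frac{\sigma^2+t}{\sigma^2-t}},$$
and that this is best possible for each value of $t/\sigma^2$. For $0\le t\le c\sigma^2$, with any $c<1$, we find the best constants, as $\sigma\to\infty$, in Talagrand's upper estimate of this ratio and in the corresponding lower estimate. Under Talagrand's weaker hypothesis, $X_i\le 1$ and $E|X_i|^3\le EX_i^2$, his estimate extends to $t\le c\sigma^2$ if and only if $c<2(\sqrt2-1)$.

RÉSUMÉ. – Pour une somme de variables aléatoires indépendantes, centrées et bornées, nous déterminons les constantes asymptotiquement optimales et le domaine de validité de l'estimation de Talagrand du rapport entre la queue de la loi et sa borne de Chernoff. Sur le premier quart de ce domaine, nous obtenons une majoration explicite et optimale, sans terme d'erreur.

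## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent centered random variables (r.v.), let $S=\sum_{i\le n}X_i$, and let $\sigma^2=ES^2>0$. We write $\psi(u)=\log Ee^{uS}$. The factor that is lost when the tail of $S$ is estimated by its Laplace transform is
$$R(t)=\frac{P(S\ge t)}{\inf_{u\ge0}e^{\psi(u)-ut}}.$$
When $S$ is Gaussian, $R(t)=\theta(t/\sigma)$, where
$$\theta(x)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-xy-y^2/2}\,dy .$$
Talagrand [T, Theorem 3.3] proved that if, for all $i$,
$$X_i\le B,\qquad E|X_i|^3\le B\,EX_i^2, \tag{1.1}$$
and in particular if $|X_i|\le B$, then for a universal constant $K$,
$$R(t)\le\theta\Big(\frac t\sigma\Big)+K\frac B\sigma\qquad\text{for }0\le t\le\frac{\sigma^2}{KB}. \tag{1.2}$$
(His further condition $EX_i^2\le B^2$ follows from (1.1).) Since Hoeffding's bounds [H] majorize the denominator of $R(t)$, this supplies the factor missing from them. Talagrand left the value of $K$ open. We ask how small the second term of (1.2) can be made, and how far the range of $t$ can be extended. Throughout we set
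$$\tau=Bt/\sigma^2 .$$

The closest earlier work is that of Fan, Grama and Liu [F-G-L], who made (1.2) explicit and two-sided. When $|X_i|\le B$ they reach $\tau\le0.606$, with a coefficient of $B/\sigma$ that tends to $2.80\ldots$ as $\tau\to0$ and is at most $3.08$ for $\tau\le 0.1$. Under (1.1) they reach $\tau<1/4$. Bentkus [B] and Pinelis [P] recover the missing factor in another way, by comparing $P(S\ge t)$ with a constant multiple of a binomial or Gaussian tail. Their bounds do not involve the Laplace transform of $S$ itself. For identically distributed r.v. with a fixed law, the asymptotic behavior of $R$ is given by the theorem of Bahadur and Ranga Rao [B-R]. It depends on whether that law is carried by a lattice, so it is not uniform in the law.

Our first result contains no unspecified constant.

THEOREM 1.1. – *Assume that $|X_i|\le B$ for all $i$. Then, for $0<t\le\sigma^2/4B$,*
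$$P(S\ge t)\le\frac{\sigma}{t\sqrt{2\pi}}\sqrt{\frac{1+\tau}{1-\tau}}\;\inf_{u\ge0}e^{\psi(u)-ut}. \tag{1.3}$$

The second covers every $\tau<1$, in both directions. Let
$$\kappa_\pm(\tau)=\frac{\sqrt{2/\pi}}{1\mp\tau+\sqrt{1-\tau^2}},$$
so that $\kappa_\pm(0)=1/\sqrt{2\pi}=0.3989\ldots$

THEOREM 1.2. – *For each $0<c<1$ there is a number $K(c)$ with the following property. If $|X_i|\le B$ for all $i$, and $0\le t\le c\sigma^2/B$, then*
$$-\kappa_-(\tau)\frac B\sigma-K(c)\frac{B^2}{\sigma^2}\le R(t)-\theta\Big(\frac t\sigma\Big)\le\kappa_+(\tau)\frac B\sigma+K(c)\frac{B^2}{\sigma^2}. \tag{1.4}$$

A single example shows that both theorems are sharp.

THEOREM 1.3. – *Let $P(X_i=\pm1)=1/2$, so that $B=1$ and $\sigma^2=n$. If $c<1$, $0<t\le cn$ and $t\in n+2\mathbb Z$, then*
$$\Big|R(t)-\theta\Big(\frac t{\sqrt n}\Big)-\frac{\kappa_+(\tau)}{\sqrt n}\Big|\le\frac{K(c)}n,\qquad \Big|R(t+)-\theta\Big(\frac t{\sqrt n}\Big)+\frac{\kappa_-(\tau)}{\sqrt n}\Big|\le\frac{K(c)}n,$$
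*where $R(t+)$ denotes the limit from the right.*

*Comments.* – 1) Thus neither $\kappa_\pm(\tau)$ nor the factor $\sqrt{(1+\tau)/(1-\tau)}$ in (1.3) can be decreased on any interval of values of $\tau$, however short. This is the sense in which they are best possible for each $\tau$. For instance, the best constant in the inequality $R(t)\le K\sigma/t$, for $|X_i|\le B$ and $t\le\sigma^2/4B$, is exactly $\sqrt{5/(6\pi)}$. The condition $c<1$ is needed, since $R(n)=1$ for random signs.

2) Suppose that $|X_i|\le B$, that $\sigma/B\to\infty$, and that $Bt/\sigma^2\to\tau\in(0,1)$. Then all the limit points of $R(t)/\theta(t/\sigma)$ lie between $\sqrt{(1-\tau)/(1+\tau)}$ and its inverse, and both ends occur.

3) In the upper bounds one may replace the infimum by Hoeffding's bound, as in [T, Theorem 1.1]. They remain sharp, since the two quantities are equal for random signs.

4) For random signs, (1.3) is the classical estimate of a binomial tail by a geometric series and Stirling's formula. We do not know whether (1.3) holds for general sums when $1/4<\tau<1$. In that range we prove it only up to the remainder in (1.4).

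COROLLARY 1.4. – *Consider the statement* (1.2), *with the same $K$ in both places, for sums with $|X_i|\le B$. Let*
$$K_*=1+\frac1{\pi+\sqrt{2\pi}}=1.1770\ldots$$
*If $K>K_*$, the statement holds as soon as $\sigma/B$ exceeds a number depending only on $K$. If $K<K_*$, it fails for sums with $\sigma/B$ arbitrarily large.*

Under the hypothesis (1.1) the range is strictly shorter.

THEOREM 1.5. – *Let $c>0$. There exists a number $K(c)$ such that $R(t)\le\theta(t/\sigma)+K(c)B/\sigma$ whenever* (1.1) *holds and $0\le t\le c\sigma^2/B$, if and only if $c<2(\sqrt2-1)$.*

As in [T], we start from the Esscher transformation. We then replace the Berry–Esseen theorem by the extremal functions of Graham and Vaaler [G-V], with a bandwidth adapted to the sum. This follows Prawitz's treatment of the central limit theorem [Pr1], [Pr2]. For small $\tau$, the span of a lattice has to be weighed against skewness, as in the work of Esseen [E] and Chistyakov [C] on asymptotically best constants. For larger $\tau$ we need a sharp inequality between the span, the tilt and the tilted variance, in a form that is stable under perturbation.

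Section 2 contains the Fourier analysis and Section 3 the inequalities for the tilted laws. They are combined in Section 4.

## 2. THE APPROACH

We take $B=1$ and discard the $X_i$ that vanish a.s. Except in Lemma 3.5 and in the proof of Theorem 1.5, we assume $|X_i|\le1$ and $0<\tau<1$. We write
$$x=\frac t\sigma,\qquad A=\sqrt{\frac{1+\tau}{1-\tau}},\qquad \ell(z)=\frac z{1-e^{-z}} .$$
On the real line $\ell$ is positive and convex, $\ell'>0$, and $\ell(z)-\ell(-z)=z$.

Let $s>0$ satisfy $\psi'(s)=t$; it exists by Lemma 3.1. Set $dQ=e^{sS-\psi(s)}dP$. Under $Q$ the $X_i$ are independent, and $W=S-t$ has mean $0$, variance $\rho^2=\psi''(s)$ and third moment $\psi'''(s)$. The infimum in the definition of $R(t)$ is attained at $s$, so that
$$R(t)=E_Q\big(e^{-sW}1_{\{W\ge0\}}\big). \tag{2.1}$$

Under either probability, $X_i'$ denotes an independent copy of $X_i$, and $Y_i=X_i-X_i'$. Set
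$$f(u)=E_Qe^{iuW},\qquad V(u)=\sum_iE_Q(1-\cos uY_i),\qquad d_0^2=\frac{\sum_iE_QY_i^4}{\sum_iE_QY_i^2}.$$
Then $|f(u)|^2=\prod_iE_Q\cos uY_i\le e^{-V(u)}$, and $0<d_0\le2$. The following lemma is a variant of the bounds of [Pr2].

LEMMA 2.1. – *If $d\ge d_0$ and $|u|\le2\pi/d$, then $V(u)\ge2\rho^2(1-\cos ud)/d^2$.*

*Proof.* – The function $G(w)=\frac12\prod_{j\ge1}\big(1-w/(2\pi j)^2\big)_+^2$ is convex and nonincreasing on $[0,\infty)$, being a product of nonnegative functions with these properties. We have $y^2G(y^2)\le1-\cos y$, with equality for $|y|\le2\pi$. Since $\sum_i E_QY_i^2=2\rho^2$, Jensen's inequality gives
$$V(u)\ge u^2\sum_iE_QY_i^2G(u^2Y_i^2)\ge2\rho^2u^2G(u^2d_0^2)\ge2\rho^2u^2G(u^2d^2).\qquad\square$$

For $h>0$, consider the functions
$$F_+(y)=\Big(\frac{\sin\pi y}\pi\Big)^2\sum_{k\ge0}e^{-hk}\Big(\frac1{(y-k)^2}-\frac h{y-k}+\frac hy\Big),\qquad F_-(y)=F_+(y)-\Big(\frac{\sin\pi y}{\pi y}\Big)^2 .$$
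It is proved in [G-V] that they are integrable and that, for all real $y$,
$$F_-(y)\le e^{-hy}1_{\{y>0\}}\le e^{-hy}1_{\{y\ge0\}}\le F_+(y). \tag{2.2}$$
The two outer inequalities are equalities at the integers. Given $d>0$, we always take $h=sd$. Then (2.1) yields
$$E_QF_-(W/d)\le R(t)\le E_QF_+(W/d). \tag{2.3}$$

Write $\hat F(v)=\int F(y)e^{-ivy}dy$. The transforms of $(\sin\pi y/\pi y)^2$ and of $\sin^2\pi y/(\pi^2y)$ vanish outside $[-2\pi,2\pi]$. On this interval they equal $1-|v|/2\pi$ and $(\operatorname{sgn}v)/(2\pi i)$. Hence
$$E_QF_\pm(W/d)=\frac1{2\pi}\int_{-2\pi}^{2\pi}\hat F_\pm(v)f(v/d)\,dv, \tag{2.4}$$
and, with $\zeta(v)=(1-e^{-h-iv})^{-1}$, we have for $0\le v\le2\pi$
$$\hat F_+(v)=\zeta(v)-N(v),\qquad\hat F_+(v-2\pi)=N(v),\qquad N(v)=\frac{\ell(h+iv)-\ell(h)}{2\pi i}. \tag{2.5}$$

PROPOSITION 2.2. – *If $d\ge d_0$ and $\tanh(sd/2)\le1/4$, then*
$$R(t)\le\frac{\ell(sd)}{s\rho\sqrt{2\pi}} .$$

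*Proof.* – Set $\lambda=\rho^2/d^2$. By (2.3), (2.4), (2.5) and Lemma 2.1,
$$R(t)\le\frac1\pi\int_0^\pi\big(|\zeta(v)-N(v)|+|N(v)|\big)e^{-\lambda(1-\cos v)}\,dv .$$
A computation gives $N(v)/\zeta(v)=\alpha+i\beta$, where
$$\alpha=\frac{v-\ell(-h)\sin v}{2\pi},\qquad\beta=\frac{\ell(-h)(1-\cos v)}{2\pi}.$$
Since $0<\ell(-h)<1$, we have $0\le\alpha\le1$, so that
$$|\zeta-N|+|N|\le|\zeta|(1+2\beta)\le|\zeta|\Big(1+\frac2\pi\sin^2\frac v2\Big).$$
Moreover
$$\frac{\zeta(0)^2}{|\zeta(v)|^2}=1+\frac{\sin^2(v/2)}{\sinh^2(h/2)}\ge1+15\sin^2\frac v2 .$$
Setting $v=2y$, we obtain
$$R(t)\le\frac{2\zeta(0)}\pi\int_0^{\pi/2}p(y)e^{-2\lambda\sin^2y}\,dy,\qquad p(y)=\frac{1+\frac2\pi\sin^2y}{\sqrt{1+15\sin^2y}} .$$

We compare $p(y)$ with $\cos y$. Their difference has the sign of $(4/\pi-14)+(4/\pi^2+15)\sin^2y$, so it is first negative and then positive. Since $\int_0^{\pi/2}(1+15\sin^2y)^{-1}dy=\pi/8$, Cauchy–Schwarz and the inequality $\sqrt{1+15\sin^2y}\ge4\sin y$ give
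$$\int_0^{\pi/2}p(y)\,dy\le\frac\pi4+\frac1{2\pi}<1=\int_0^{\pi/2}\cos y\,dy .$$
Thus $p(y)-\cos y$ has a nonpositive integral against every positive decreasing function. Therefore
$$R(t)\le\frac{2\zeta(0)}\pi\int_0^\infty e^{-2\lambda w^2}dw=\frac{\zeta(0)}{\sqrt{2\pi\lambda}}=\frac{\ell(sd)}{s\rho\sqrt{2\pi}}.\qquad\square$$

For the two-sided estimate it is convenient to use
$$\theta_0(y)=\theta(y)-\frac1{y\sqrt{2\pi}}=-\frac1{\sqrt{2\pi}}\int_0^\infty(1-e^{-w^2/2})e^{-yw}\,dw .$$
Since $1-e^{-w^2/2}\le w$, we have
$$|\theta_0(y)|\le y^{-2},\qquad|\theta_0'(y)|\le y^{-3}. \tag{2.6}$$

PROPOSITION 2.3. – *Let $L\ge1$ and $1\le d\le2$. Assume that $s\le L$, that $\rho\ge1/L$, and that*
$$V(u)\ge\frac{\rho^2}L\Big(\frac{2\pi}d-u\Big)^2\qquad\text{for }\frac\pi2\le u\le\frac{2\pi}d . \tag{2.7}$$
*Then, with an implied constant depending only on $L$,*
$$E_QF_\pm(W/d)=\theta_0(s\rho)+\frac{\ell(\pm sd)}{s\rho\sqrt{2\pi}}+\Gamma+O(\rho^{-2}),$$
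*where*
$$|\Gamma|\le\frac{|\psi'''(s)|}{6\rho^3\sqrt{2\pi}}\min\Big(1,\frac3{(s\rho)^2}\Big). \tag{2.8}$$

By Lemma 2.1, the condition (2.7) holds with a universal $L$ whenever $\max(1,d_0)\le d\le2$.

*Proof.* – Both $\ell(z)$ and $(\ell(z)-1)/z$ are analytic for $|\operatorname{Im}z|<2\pi$, and $\zeta(v)=\ell(h+iv)/(h+iv)$. So (2.5) gives, uniformly in $0<h\le2L$,
$$\hat F_\pm(v)=\frac1{h+iv}+\frac{\ell(\pm h)-1}h+O(|v|)\qquad(|v|\le\pi),$$
$$\hat F_\pm(v)=O(2\pi-|v|)\qquad(\pi/2\le|v|\le2\pi).$$
We put $v=ud$ in (2.4). By the second estimate and (2.7), the range $|u|\ge\pi/2$ contributes $O(\rho^{-2})$. For $|u|\le\pi/2$, Lemma 2.1 with $d=2$ gives $|f(u)|\le e^{-\rho^2u^2/5}$. Hence
$$E_QF_\pm(W/d)=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\Big(\frac1{s+iu}+\frac{\ell(\pm sd)-1}s\Big)f(u)\,du+O(\rho^{-2}).$$
The expression in parentheses is $O(1/|u|)$ on this interval.

The summands of $W$ are bounded by $2$. So $|\psi'''(s)|\le2\rho^2$ and, for $|u|$ below a small universal constant,
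$$\log f(u)=-\frac{\rho^2u^2}2+\frac{\psi'''(s)(iu)^3}6+O(\rho^2u^4).$$
For such $u$ it follows that
$$f(u)=e^{-\rho^2u^2/2}\Big(1+\frac{\psi'''(s)(iu)^3}6\Big)+O\big((\rho^2u^4+\rho^4u^6)e^{-\rho^2u^2/5}\big).$$
This remains true on the rest of $[-\pi/2,\pi/2]$, where the remainder dominates each of the other terms. The remainder contributes $O(\rho^{-2})$ to the integral. So does the extension of the integral of the main terms to $\mathbb R$. Finally,
$$\frac1{2\pi}\int\frac{e^{-\rho^2u^2/2}}{s+iu}\,du=\theta(s\rho),\qquad\frac1{2\pi}\int e^{-\rho^2u^2/2}\,du=\frac1{\rho\sqrt{2\pi}},$$
and the cubic term contributes
$$\Gamma=-\frac{\psi'''(s)}{12\pi}\int\frac{u^4}{s^2+u^2}e^{-\rho^2u^2/2}\,du .$$
Bounding the fraction in the integrand by $u^2$ and by $u^4/s^2$ gives (2.8). □

It remains to choose $d$. We need (2.7) to hold, and we need the two numbers $\ell(\pm sd)/(s\rho)$ to lie between $A^{-1}/x$ and $A/x$.

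## 3. ESTIMATES

We write $\sigma_i^2=EX_i^2$ and $\psi_i(u)=\log Ee^{uX_i}$. We will often use the identity
$$\psi_i''(u)=\tfrac12e^{-2\psi_i(u)}E\big(Y_i^2e^{u(X_i+X_i')}\big). \tag{3.1}$$

LEMMA 3.1. – *For $u\ge0$ we have*

a) $\psi'''(u)\le\psi''(u)$ *and* $\sigma^2-\psi'(u)\le\psi''(u)\le\sigma^2+\psi'(u)$;

b) $\sigma^2(1-e^{-u})\le\psi'(u)\le\sigma^2(e^u-1)$;

c) $\psi'(u)\le\sigma\sqrt{\psi''(u)}\,\sinh u$.

*In particular $s$ exists, and*
$$1+\tau\le e^s\le\frac1{1-\tau},\qquad1-\tau\le\frac{\rho^2}{\sigma^2}\le1+\tau,\qquad x\le\rho\sinh s. \tag{3.2}$$

*Proof.* – a) Let $m=\psi_i'(u)\ge0$. Since $X_i-m\le1$, we have $\psi_i'''(u)\le\psi_i''(u)$. Integration gives the upper bound for $\psi''$. Since $X_i+1\ge0$ and $\psi_i(u)\le um$,
$$\sigma_i^2-m=E(X_i+1)(X_i-m)\le E(X_i+1)(X_i-m)e^{u(X_i-m)}=e^{\psi_i(u)-um}\psi_i''(u)\le\psi_i''(u).$$

b) Integrate the bounds for $\psi''$ in a).

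c) Since $|Y_i|\le2$,
$$EX_ie^{uX_i}=E\Big(Y_i\sinh\frac{uY_i}2\;e^{u(X_i+X_i')/2}\Big)\le\frac{\sinh u}2E\big(Y_i^2e^{u(X_i+X_i')/2}\big).$$
By Cauchy–Schwarz and (3.1), $\psi_i'(u)\le\sigma_i\sqrt{\psi_i''(u)}\sinh u$. We sum over $i$ and use Cauchy–Schwarz again. □

We measure the distance from a sum of random signs by
$$\Delta=\frac1{\sigma^2}\sum_i\sigma_i^2(1-\sigma_i^2)\in[0,1].$$

LEMMA 3.2. – a) *We have $d_0\le2-\omega\Delta$, where $\omega=\dfrac3{(1+\tau)(1+e^{2s})^2}$.*

b) *If $s\le1$, then $\log A\ge s-\frac12\Delta(1-e^{-s})\sinh s$.*

c) *If $s\le1/2$, then, with universal implied constants,*
$$\log A=s+O(\Delta s^2),\qquad\rho\sinh s=x\big(1+O(\Delta s^2)\big),\qquad|\psi'''(s)|\le\rho^2\big(\Delta+O(s)\big).$$

*Proof.* – a) Since $Ee^{sX_i}\le\cosh s$, the law of $(X_i,X_i')$ under $Q$ has density at least $4(1+e^{2s})^{-2}$ with respect to its law under $P$. Also
$$EY_i^2(4-Y_i^2)=8\sigma_i^2-2EX_i^4-6\sigma_i^4\ge6\sigma_i^2(1-\sigma_i^2).$$
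Therefore
$$8\rho^2(2-d_0)\ge2\rho^2(4-d_0^2)=\sum_iE_QY_i^2(4-Y_i^2)\ge\frac{24\sigma^2\Delta}{(1+e^{2s})^2},$$
and we conclude by (3.2).

b) We use the quadratic interpolation argument familiar from [H]. Put $b=\sigma_i^2$. Let $X^*$ be the centered r.v. with values $-1$ and $b$, whose variance is $b$, and let $m^*=EX^*e^{sX^*}/Ee^{sX^*}$. The function $\varphi(y)=(y-m^*)e^{sy}$ satisfies $\varphi'''\ge0$ on $[-1,1]$. On this interval it therefore lies above the quadratic that meets it at $-1$ and is tangent to it at $b$. Hence $E\varphi(X_i)\ge E\varphi(X^*)=0$, that is, $\psi_i'(s)\ge m^*$. Computing $m^*$ and using the convexity of $\ell$, we get
$$\frac{\sigma_i^2}{\psi_i'(s)}\le\frac b{m^*}=1+\frac{\ell(-s(1+b))}s\le\coth s+\frac{1-b}{1+e^s}.$$
We average with the weights $\sigma_i^2/\sigma^2$. By Jensen's inequality, $1/\tau\le\coth s+\Delta/(1+e^s)$. Now $\log A=\operatorname{arcoth}(1/\tau)$, and $\operatorname{arcoth}$ is convex and decreasing on $(1,\infty)$, with derivative $-\sinh^2s$ at $\coth s$. Thus $\log A\ge s-\Delta\sinh^2s/(1+e^s)$, which is the claim.

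c) Put $\beta_i=\sigma_i^2(1-\sigma_i^2)$. From $E(X_i\pm\sigma_i^2)^2(1\mp X_i)\ge0$ we get $|EX_i^3|\le\beta_i$. For $k\ge2$,
$$|EX_i^{k+2}-EX_i^k|\le EX_i^2(1-X_i^2)\le\beta_i .$$
So, for complex $|z|\le1$,
$$Ee^{zX_i}=1+\sigma_i^2(\cosh z-1)+O(\beta_i).$$
Both $Ee^{zX_i}$ and $1+\sigma_i^2(\cosh z-1)$ lie within $e-2<1$ of $1$, so we may take logarithms. The function $b\mapsto\log(1+b(\cosh z-1))-b\log\cosh z$ vanishes at $0$ and $1$ and has a bounded second derivative on $[0,1]$. Hence it is $O(b(1-b))$.

It follows that $\psi(z)/\sigma^2-\log\cosh z$ is $O(\Delta)$ on the unit disc. Its Taylor series starts with $\gamma z^3/6$, where $|\gamma|\le\Delta$. By Cauchy's estimates,
$$\tau=\Big(1+\frac{\gamma s}2+O(\Delta s^2)\Big)\tanh s,\qquad\frac\rho\sigma=\frac{1+\gamma s/2+O(\Delta s^2)}{\cosh s},\qquad\frac{\psi'''(s)}{\sigma^2}=\gamma+O(s).$$
Together with (3.2), these imply the three assertions. □

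In the next two lemmas we fix $0<\tau_0\le c<1$ and assume $\tau_0\le\tau\le c$. The letter $K$ and the implied constants depend only on $\tau_0$ and $c$, and in Lemma 3.4 also on $\eta$. By (3.2), $s$ and $r=\rho/\sigma$ lie in $[1/K,K]$. For $1\le D\le2$ we define
$$\Phi(D)=\max\Big(\log\frac{x\,\ell(sD)}{s\rho},\ -\log\frac{x\,\ell(-sD)}{s\rho}\Big)-\log A .$$
Thus $\Phi(D)\le0$ means exactly that
$$\frac{A^{-1}}x\le\frac{\ell(-sD)}{s\rho}\le\frac{\ell(sD)}{s\rho}\le\frac Ax . \tag{3.3}$$
We have $|\Phi|\le K$, and the difference quotients of $\Phi$ lie in $[1/K,K]$.

LEMMA 3.3. – $\Phi(1)\le-1/K$.

*Proof.* – We must show that
$$U_1=\frac\tau{r(1-e^{-s})}\qquad\text{and}\qquad U_2=\frac{r(e^s-1)}\tau$$
are both at most $(1-1/K)A$.

By (3.2) we have $\tau\le r\sinh s$, so
$$U_1\le\frac{1+e^s}2\le A\,\frac{1-\tau/2}{\sqrt{1-\tau^2}} .$$
The last fraction is less than $1$ for $0<\tau<4/5$, which settles the case $\tau\le3/4$. If $\tau\ge3/4$ and $e^s\le4$, then $U_1\le5/2$, while $A\ge\sqrt7$. If $e^s\ge4$, then
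$$U_1\le\frac{4\tau}{3\sqrt{1-\tau}}\le\frac{4}{3\sqrt2}\,A .$$

We turn to $U_2$. Put $y=1-e^{-s}\le\tau$, and define $z\in[0,\sqrt\tau]$ by $z^2=(\tau-y)/(1-y)$. We claim that
$$r\le e^{-s/2}(1+z). \tag{3.4}$$
We may assume $r\ge e^{-s/2}$. Since $\psi'''\le\psi''$, we also have $r\le e^{s/2}$, so $u=s/2-\log r$ belongs to $[0,s]$. By Lemma 3.1,
$$\psi'(u)\ge\sigma^2(1-e^{-u}),\qquad\psi'(s)-\psi'(u)\ge\rho^2(1-e^{u-s}).$$
Adding these gives $\tau\ge1+r^2-2re^{-s/2}$. This says that $(r-e^{-s/2})^2\le\tau-y$, and proves (3.4).

Since $y=(\tau-z^2)/(1-z^2)$, it follows from (3.4) that
$$(1-\tau)U_2^2\le\frac{(1-z^2/\tau)^2(1+z)^2}{1-z^2}\le\Big(1-\frac{z^2}\tau\Big)(1+z)^2 .$$
The last expression is strictly less than $1+\tau$. This is clear for $z=0$, and for $z>0$ it follows from $(1+z)^2\le(1+\tau)(1+z^2/\tau)$. As $(\tau,z)$ ranges over a compact set, the gap is uniform. □

The next lemma is the main step. It says that (3.3) nearly holds whenever the summands are nearly carried by lattices of span $D$.

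LEMMA 3.4. – *If $\eta>0$ and $1+\eta\le D\le2$, then $\Phi(D)\le K\sqrt{V(2\pi/D)}/\sigma$.*

*Proof.* – Set
$$\varepsilon=\frac{\sqrt{V(2\pi/D)}}\sigma,\qquad e_i=E_Q\Big(1-\cos\frac{2\pi Y_i}D\Big),\qquad\delta_i=\sigma_i\sqrt{e_i}.$$
Then $e_i\le K\sigma_i^2$, and $\sum_i\delta_i\le\sigma^2\varepsilon$ by Cauchy–Schwarz. Since $\Phi\le K$, we may assume that $\varepsilon$ is small.

*Step 1.* We approximate $X_i$ by a two-valued r.v. The laws of $X_i$ under $P$ and $Q$ are comparable within a factor $K$, so $E\operatorname{dist}(Y_i,D\mathbb Z)^2\le Ke_i$. By Fubini's theorem there is a number $z$ with
$$E\operatorname{dist}(X_i,z+D\mathbb Z)^2\le Ke_i .$$
The interval $[-1-\eta/2,1+\eta/2]$ contains one or two points of $z+D\mathbb Z$. Choose two consecutive lattice points that include them, and let $X_i^\circ$ be the one nearer to $X_i$. All the other lattice points are at distance at least $\eta/2$ from $X_i$. Hence $E(X_i-X_i^\circ)^2\le Ke_i$.

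The r.v. $X_i^*=X_i^\circ-EX_i^\circ$ then satisfies
$$E(X_i-X_i^*)^2\le Ke_i,\qquad E(X_i^*)^2\le K\sigma_i^2 . \tag{3.5}$$
It takes two values $-a$ and $b$ with probabilities $b/D$ and $a/D$, where $a,b\ge0$ and $a+b=D$. We allow $ab=0$.

*Step 2.* Let $\psi_i^*(u)=\log Ee^{uX_i^*}$. In (3.1) we replace $X_i$ by $X_i^*$ successively in the normalizing factor, in the exponential and in the square. All the variables are bounded, so by (3.5) and Cauchy–Schwarz each replacement costs $O(\delta_i)$. Thus $\psi_i''-(\psi_i^*)''=O(\delta_i)$ on $[0,s]$, and by integration $\psi_i'(s)-(\psi_i^*)'(s)=O(\delta_i)$. With $\Lambda=e^{sD}$ and $k=(\Lambda-1)/D$, this gives
$$\sigma_i^2=ab+O(\delta_i),\qquad\psi_i'(s)=\frac{abk}{1+ak}+O(\delta_i),\qquad\psi_i''(s)=\frac{ab\Lambda}{(1+ak)^2}+O(\delta_i).$$

Let $a_i$ be the point of $[D-1,1]$ nearest to $a$, so that $|a-a_i|=(a-1)_++(b-1)_+$. Since $|X_i|\le1$, (3.5) gives $b(a-1)_+^2+a(b-1)_+^2\le Ke_i$. Hence $ab|a-a_i|\le K\delta_i$. With $w_i=1/(1+a_ik)$, we obtain
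$$\psi_i'(s)=\sigma_i^2kw_i+O(\delta_i),\qquad\psi_i''(s)=\sigma_i^2\Lambda w_i^2+O(\delta_i).$$
Denote by $\langle\cdot\rangle$ the average with the weights $\sigma_i^2/\sigma^2$, and set $\tau'=k\langle w\rangle$. Summation gives
$$\tau=\tau'+O(\varepsilon),\qquad r^2=\Lambda\langle w^2\rangle+O(\varepsilon).$$
As $\varepsilon$ is small, $\tau'\le(1+c)/2$. Now $x/\rho=\tau/r$, $\ell(sD)/s=\Lambda/k$ and $\ell(-sD)/s=1/k$. Since $\langle w^2\rangle\ge\langle w\rangle^2$, we find
$$2\Phi(D)=\log\frac{\Lambda\langle w^2\rangle}{\langle w\rangle^2}-\log\frac{1+\tau'}{1-\tau'}+O(\varepsilon). \tag{3.6}$$

*Step 3.* Write $\langle w\rangle=1/(1+\bar ak)$, with $D-1\le\bar a\le1$. Averaging the inequalities $(1-w_i)\big(w_i-\frac1{1+k}\big)\ge0$ gives
$$\frac{\langle w^2\rangle}{\langle w\rangle^2}\le1+\frac{\bar a(1-\bar a)k^2}{1+k}\le1+(1-\bar a)k .$$
On the other hand, since $\tau'<1$ and $1+(1+\bar a)k\ge1+Dk=\Lambda$,
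$$\frac{1+\tau'}{1-\tau'}=\frac{1+(1+\bar a)k}{1-(1-\bar a)k}\ge\Lambda\big(1+(1-\bar a)k\big).$$
So the difference of the logarithms in (3.6) is nonpositive. □

The last lemma concerns the hypothesis (1.1). We set $c_*=2(\sqrt2-1)$.

LEMMA 3.5. – *Let $X\le1$ be a centered nonzero r.v. with $E|X|^3\le EX^2$. Let $u>0$ and $m=EXe^{uX}/Ee^{uX}$. Then*
$$EX^2\le m\Big(\frac1{c_*}+\frac2u\Big).$$

*Proof.* – We have $0<m\le1$. Let $\varphi(y)=2y^2-|y|^3$, so that $EX^2\le E\varphi(X)$. For $y<m$, consider the value at $0$ of the line through $(y,\varphi(y))$ and $(m,\varphi(m))$. If $y\ge0$, it is $my(m+y-2)\le0$. If $y=-a<0$, it is
$$am\Big(2-\frac{a^2+m^2}{a+m}\Big)\le am(2-c_*a)\le\frac m{c_*},$$
because $a^2+m^2-c_*a(a+m)=\big(m-(\sqrt2-1)a\big)^2$. So, if $\mu$ is defined by $\varphi(m)+\mu m=m/c_*$, we have
$$\varphi(y)\le\varphi(m)+\mu(m-y)\qquad\text{for }y\le m .$$
In particular $\nu=\mu+\varphi'(m)\ge0$.

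The function $\chi(z)=\varphi(m-z)-\varphi(m)+\varphi'(m)z$ satisfies $\chi(z)\le\nu z$ for $z\ge0$. It also satisfies $\chi(z)\le2z^2$ for all $z$, since $\varphi''\le4$. It follows that
$$\chi(z)\le\Big(\nu+\frac2u\Big)z(1-e^{-uz}).$$
Indeed, for $z>0$ we have $(1-e^{-uz})^{-1}\le1+1/(uz)$, and for $z\le0$ we have $z(1-e^{-uz})\ge uz^2$.

The r.v. $Z=m-X$ satisfies $EZ=m$ and $EZe^{-uZ}=0$. Hence $E\chi(Z)\le(\nu+2/u)m$. This reads $E\varphi(X)\le\varphi(m)+\mu m+2m/u$, which is the result. □

## 4. PROOFS OF THE THEOREMS

*Proof of Theorem 1.1.* – Since $\tau\le1/4$, (3.2) gives $e^s\le4/3$. Thus $s<0.29$, and $\omega>0.31$ in Lemma 3.2. We take $d=2-\omega\Delta\ge d_0$. For $0<h\le2s$,
$$(\log\ell)'(h)=\frac1h-\frac1{e^h-1}\ge\frac12-\frac h{12}\ge0.45 .$$
Since $\ell(2s)\sinh s/s=e^s$, it follows that
$$\log\Big(\ell(sd)\frac{\sinh s}s\Big)\le s-0.45\,\omega\Delta s\le s-0.13\,\Delta s .$$
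On the other hand, $1-e^{-s}\le1/4$ and $\sinh s\le1.02\,s$, so Lemma 3.2 b) gives $\log A\ge s-0.13\,\Delta s$. Therefore
$$\ell(sd)\frac{\sinh s}s\le A . \tag{4.1}$$

We have the identity
$$\ell(\pm sd)=e^{\pm sd/2}\,\frac{sd/2}{\sinh(sd/2)} . \tag{4.2}$$
As $d\le2$, (4.1) and (4.2) imply $e^{sd/2}\le A$, that is, $\tanh(sd/2)\le\tau\le1/4$. So Proposition 2.2 applies. Using (4.1) and (3.2), we conclude that
$$R(t)\le\frac{\ell(sd)}{s\rho\sqrt{2\pi}}\le\frac A{\sqrt{2\pi}\,\rho\sinh s}\le\frac A{x\sqrt{2\pi}}.\qquad\square$$

*Proof of Theorem 1.2.* – Here $K$ depends only on $c$. Since $|R(t)-\theta(x)|\le1$, we may assume $\sigma\ge1$. We may also assume $t>0$. Indeed, letting $t\downarrow0$ in the lower bound gives a lower bound for $P(S>0)$. Applied to $S$ and to $-S$, it yields both inequalities for $t=0$.

Since $A^{\pm1}-1=\pm\sqrt{2\pi}\,\tau\kappa_\pm(\tau)$, what we have to prove is
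$$\frac{A^{-1}}{x\sqrt{2\pi}}-\frac K{\sigma^2}\le R(t)-\theta_0(x)\le\frac A{x\sqrt{2\pi}}+\frac K{\sigma^2}. \tag{4.3}$$
By (3.2), the ratios $s/\tau$, $\rho/\sigma$ and $s\rho/x$ lie in $[1/K,K]$. Moreover $|s\rho/x-1|\le Ks^2$; this follows from Lemma 3.2 c) if $s\le1/2$, and is obvious otherwise. So (2.6) gives
$$|\theta_0(s\rho)-\theta_0(x)|\le\frac{Ks^2}{x^2}\le\frac K{\sigma^2}. \tag{4.4}$$

*Case 1: $\tau\le\tau_0$, where $\tau_0$ is a small universal constant.* We take $d=2-\omega\Delta$. Then $\max(1,d_0)\le d\le2$, so Proposition 2.3 applies. In this case the constants implied by $O(\cdot)$ are universal. We have $\omega=3/4+O(s)$ and $s/x=(1+O(s))/\sigma$. By (4.2) and Lemma 3.2 c),
$$\frac{\ell(\pm sd)}{s\rho}=\frac{A^{\pm1}}x\exp\Big(\mp\frac{\omega\Delta s}2+O(\Delta s^2)\Big)=\frac{A^{\pm1}}x\mp\Big(\frac38+O(s)\Big)\frac\Delta\sigma .$$
The minimum in (2.8) is at most $1$, and also at most $\sqrt3/(s\rho)$. So Lemma 3.2 c) gives
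$$\sqrt{2\pi}\,|\Gamma|\le\Big(\frac16+O(s)\Big)\frac\Delta\sigma+\frac K{\sigma^2}.$$
Since $1/6<3/8$, we can choose $\tau_0$ so that the term in $\Delta$ of the first estimate outweighs that of the second. Then (4.3) follows from (2.3), Proposition 2.3 and (4.4).

*Case 2: $\tau_0\le\tau\le c$.* Since $|\psi'''(s)|\le2\rho^2$, we now have $|\Gamma|\le K/\sigma^3$. Let $d$ be the largest $D\in[1,2]$ with $\Phi(D)\le0$. By Lemma 3.3 it exists, and $d\ge1+\eta$ for some $\eta>0$ depending only on $c$. The inequalities (3.3) hold with $D=d$. So (4.3) will follow from (2.3), Proposition 2.3 and (4.4), once we have checked (2.7) with $L=K$.

If $d=2$, this is given by Lemma 2.1. If $d<2$, then $\Phi(d)=0$, and Lemma 3.4 shows that for $d\le D\le2$,
$$D-d\le K\Phi(D)\le K\sqrt{V(2\pi/D)}/\sigma .$$
This is (2.7) for $\pi\le u\le2\pi/d$.

Let now $\pi/2\le u\le\pi$. Lemma 2.1, used with $2$ in place of $d$, gives $\rho(\pi-u)\le K\sqrt{V(u)}$. Since $V(u)=2\sum_iE_Q\sin^2(uY_i/2)$, the triangle inequality in $L^2$ shows that $\sqrt V$ is $\rho$-Lipschitz. Thus
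$$\rho\Big(\frac{2\pi}d-\pi\Big)\le K\sqrt{V(\pi)}\le K\big(\sqrt{V(u)}+\rho(\pi-u)\big)\le K\sqrt{V(u)} .$$
Adding the two estimates completes the proof of (2.7). □

*Proof of Theorem 1.3.* – Here $W$ takes its values in $2\mathbb Z$. We take $d=2$. By the equality cases of (2.2),
$$R(t)=E_QF_+(W/2),\qquad R(t+)=E_Q\big(e^{-sW}1_{\{W>0\}}\big)=E_QF_-(W/2).$$
We have $\tanh s=\tau$, $e^s=A$ and $\rho\sinh s=x$. So (4.2) gives $\ell(\pm2s)/(s\rho)=A^{\pm1}/x$. Also $|\psi'''(s)|=2\tau\rho^2\le2s\rho^2$, so (2.8) gives $|\Gamma|\le\rho^{-2}$. The result follows from Proposition 2.3 and (4.4). □

*Proof of Corollary 1.4.* – The function $\kappa_+$ is increasing. The equation $\kappa_+(\tau)=1/\tau$ is equivalent to $A=1+\sqrt{2\pi}$, that is, to $\tau=1/K_*$.

If $K>K_*$ and $\tau\le1/K$, then $\kappa_+(\tau)\le K_*$. So Theorem 1.2 gives (1.2) when $\sigma$ is large. If $K<K_*$, take random signs and $t_n\in n+2\mathbb Z$ with $t_n/n\to1/K_*$. For large $n$ we have $t_n\le n/K$, while by Theorem 1.3,
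$$\sqrt n\,\big(R(t_n)-\theta(t_n/\sqrt n)\big)\to K_*>K.\qquad\square$$

*Proof of Theorem 1.5.* – We begin with the example. Let the $X_i$ be centered, with values $-a$ and $b$, where
$$a=\frac{1+\sqrt2}2=\frac1{c_*},\qquad b=\frac12 .$$
Since $a^2+b^2=a+b$, we have $E|X_i|^3=EX_i^2=ab$, and (1.1) holds with $B=1$. The largest value of $S$ is $t=nb=c_*\sigma^2$. As $u\to\infty$, $e^{\psi(u)-ut}$ decreases to $P(S=t)$, so $R(t)=1$. But $\theta(t/\sigma)+K/\sigma\to0$ as $n\to\infty$, whatever the value of $K$. Thus no $c\ge c_*$ is admissible.

Now let $c<c_*$, assume (1.1) with $B=1$, and let $K$ depend only on $c$. By Talagrand's inequality (1.2), we need only consider $\tau_1\le\tau\le c$, where $\tau_1>0$ is universal. Lemma 3.5 gives
$$\psi'(u)\ge\frac{\sigma^2}{1/c_*+2/u}.$$
So the equation $\psi'(s)=t$ has a solution $s\le K$, and (2.1) holds. Since $X_i\le1$, we have $\psi_i'(s)\le EX_i(e^{sX_i}-1)\le\sigma_i^2(e^s-1)$. Hence $s\ge\log(1+\tau_1)$.

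As $EY_i^2(X_i+X_i')=2EX_i^3$, Jensen's inequality applied to (3.1) gives
$$\psi_i''(s)\ge e^{-2s}\sigma_i^2\exp\big(sEX_i^3/\sigma_i^2\big)\ge e^{-3s}\sigma_i^2 .$$
We also have $E_Q|X_i-E_QX_i|^3\le8E_Q|X_i|^3\le8e^s\sigma_i^2$. By the Berry–Esseen theorem, $Q(j\le W<j+1)\le K/\sigma$ for every $j$. Therefore
$$R(t)\le\frac K\sigma\sum_{j\ge0}e^{-sj}\le\frac K\sigma.\qquad\square$$
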